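# Sharp Error Bounds for Signature Table Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Biermann, Fairfield, and Beres proved that a function is computable by a given tree of tables exactly when one matrix for each table has sufficiently few distinct rows. This paper extends their theorem to arbitrary targets, assuming independent inputs. Suppose there are $m$ tables below the top and each matrix, taken separately, can be given the required number of rows with error $\varepsilon$. Then one system with the same tree and alphabets has error at most $(2m-1)\varepsilon$ for any metric loss and $(4m-3)\varepsilon$ for squared loss. For partially specified functions the corresponding factor is $m-1$. Chains with large alphabets show that all three factors are optimal for every $m$. For partial functions with well-separated rows and few unspecified inputs, the dependence on $m$ disappears. The bounds also give a query learning method which runs in time polynomial in the size of the tables and comes within a factor $O(m)$ of the least error, plus a chosen additive term.**

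## I. Introduction

A signature table system evaluates a function by passing symbols up a tree of small tables. Samuel [1] used such systems to score checker positions. Biermann, Fairfield, and Beres [2] determined what they can compute: the smallest alphabet for a table equals the number of distinct rows in an associated matrix, and all these minima can be attained together. Their theorem has roots in switching theory [3] and a recent counterpart for tree decision diagrams [4].

That characterization is exact, and a few altered outputs can make many equal rows distinct. For imperfect data, [2] therefore proposes clustering the rows, and supports the proposal by experiment. This leaves the question of whether good clusterings of the separate matrices imply that a good system exists. We answer it, with the best possible constants, for independent inputs.

Several special cases have been studied. When every table feeds the top directly, the problem is co-clustering or tensor clustering, and clustering each mode separately has a known guarantee [5]–[7]. A chain of tables is a one-way communication protocol. Woodruff and Yang [8] convert two-player protocols into many-player protocols under product distributions by redrawing an input consistent with the message received. Our synthesis uses that idea, and the upper bounds in Theorem 1(a) and (c) are its tree form. If matrix rank replaces the number of distinct rows, squared errors at most add [9], but the approximant is then a tensor network and not a table system.

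The contributions here are a linear bound for squared loss on every tree, the optimality of all three constants, a condition under which the number of tables is irrelevant, and a learning guarantee. The squared loss bound rests on an inequality for products of projections, known as the quantum union bound [10], [11].

## II. Signature Table Systems and the Functions They Approximate

A *sized schema* is a rooted tree of tables with blank outputs and prescribed alphabet sizes. Each input $x_1,\dots,x_n$ is read by exactly one table. A table has one entry for each combination of its own inputs and the outputs of its child tables. An *instantiation* fills in the entries.

Number the $m\ge1$ nontop tables $1,\dots,m$, each after all tables below it. Table $j$ may use at most $n_j$ symbols. Its *base set* $S_j$ consists of the inputs read at or below it. The top table may output any elements of a set $Y$.

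The matrix $M(f,S)$ lists the values of $f$, with a row for each assignment of $S$ and a column for each assignment of the other inputs. Its number of distinct rows is $\operatorname{Rowmult}(M(f,S))$.

Throughout, the inputs are independent and have finite alphabets in which every value has positive probability. Their joint distribution is $\mu$. For a loss $\ell$ on $Y$, the error of $g$ is $\operatorname{err}(f,g)=\mathbb E\,\ell(f(x),g(x))$. Let $\Delta$ be the infimum of this error over all instantiations. The *defect* of table $j$ is

$$\varepsilon_j=\inf\{\operatorname{err}(f,g):\operatorname{Rowmult}(M(g,S_j))\le n_j\}.$$

The defect depends on one matrix only. It is the optimal $n_j$-median cost of the rows for a metric loss, and their optimal $n_j$-means cost for squared loss.

*Theorem 1:* The following hold for every sized schema with independent inputs.

(a) If $\ell$ is a metric on $Y$, then

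$$\max_j\varepsilon_j\le\Delta\le 2\sum_j\varepsilon_j-\varepsilon_m\le(2m-1)\max_j\varepsilon_j .$$

(b) If $Y$ is a Euclidean space and $\ell(y,y')=|y-y'|^2$, then

$$\max_j\varepsilon_j\le\Delta\le 4\sum_j\varepsilon_j-\varepsilon_1-2\varepsilon_m\le(4m-3)\max_j\varepsilon_j .$$

(c) Let $f$ be specified only outside a set $U$ of probability $u$. Suppose that for each $j$ it has a completion $g_j$ with $\operatorname{Rowmult}(M(g_j,S_j))\le n_j$. Then some instantiation contradicts $f$ on a set of probability at most $(m-1)u$.

All proofs are in the Appendix. Take the 0–1 loss in (a). Then $f$ is computable if and only if all defects vanish, so the row multiplicities are the unique minimal alphabet sizes. This is Theorem 1 of [2].

Part (b) covers numerical scores observed with noise. Let $f(x)$ be the mean score at $x$. Then $\Delta$ and the defects measure error in excess of the noise variance, and that variance is not multiplied by $m$. Applying the triangle inequality to root mean square errors would give only the factor $(2m-1)^2$.

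The difficulty in Theorem 1 is that clusterings need not fit together. In the exact case, the row classes of the children and the table's own inputs determine the row class of the parent. For approximate classes this fails, so a table may be unable to tell which cluster it should report. The following synthesis supplies a substitute for the missing information.

1) For each $j$, choose a labeling $\phi_j$ of the assignments of $S_j$ with at most $n_j$ labels.

2) For each label $a$ in use, independently draw a *representative* $\rho_j(a)$. This is an assignment of $S_j$ drawn from $\mu$ conditioned on $\phi_j=a$.

3) In each table entry, replace the children's labels by their representatives. With the table's own inputs, this gives an assignment $\xi$ of its base set. Enter $\phi_j(\xi)$ if the table is table $j$, and $h(\xi)$ if it is the top table. Entries containing unused labels are arbitrary.

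The function $h$ depends on the loss and is given in the proof. The labelings need not be optimal. Let $\operatorname{cost}(\phi_j)$ be the infimum of the errors of functions which depend on $S_j$ only through $\phi_j$. The upper bounds in (a) and (b) hold with these costs in place of the defects.

Independence cannot simply be dropped. Let $x_1=x_2$ be a fair bit, let each input be read by a table with one symbol, and let $f=x_1$. Both defects are zero, but every instantiation is constant.

## III. Evaluating the Dependence on the Number of Tables

Linear growth in $m$ occurs even with binary alphabets. Let $f$ be the OR of $t$ bits, each equal to 1 with small probability $p$. Pass each bit through a table with one symbol, and join these tables by a binary tree of two-symbol tables. Under 0–1 loss every defect is at most $p$, while $\Delta$ is asymptotic to $tp$ as $p\to0$.

Reaching the exact constants requires the tables to interfere with one another.

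*Theorem 2:* Let $m\ge1$, $\lambda\ge1$, and $\delta>0$. There are a chain schema with $m$ nontop tables and uniform inputs, and a number $u>0$, with the following properties. Each lower bound holds even if table $j$ is allowed $\lambda n_j$ symbols.

(a) Under 0–1 loss, some binary target has all $\varepsilon_j\le u/2$, and every instantiation has error at least $(2m-1-\delta)u/2$.

(b) Under squared loss, some real target has all $\varepsilon_j\le u/4$, and every instantiation has error at least $(4m-3-\delta)u/4$.

(c) Some partial binary function satisfies the hypothesis of Theorem 1(c) with this $u$, and every instantiation contradicts it with probability at least $(m-1-\delta)u$.

In particular, the coefficients 2 and 4 before the sums in Theorem 1 cannot be lowered uniformly in $m$. The corresponding coefficient for matrix rank and squared loss is 1 [9].

One construction gives all three targets. Choose rapidly increasing integers $1=N_0<N_1<\dots<N_m$. Write $[N]=\{1,\dots,N\}$ and $c_j=j\bmod 2$. Table $j$ reads an injection $\iota_j:[N_{j-1}]\to[N_j]$ and, if $j>1$, the output of table $j-1$. The top reads the output of table $m$, a position $y\in[N_m]$, and a bit $b$.

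Start with the one-letter word $v_0=*$. Form the word $v_j$ of length $N_j$ by moving letter $i$ of $v_{j-1}$ to position $\iota_j(i)$ and filling all other positions with $c_j$. The target is the letter $v_m[y]$. The star is read as $b$ in (a), as $1/2$ in (b), and as unspecified in (c). It is selected with probability $u=1/N_m$.

Let $r_j$ be the number of letters of $v_j$ equal to $1-c_j$. Then

$$r_1=0,\qquad r_j=N_{j-1}-1-r_{j-1}\quad(j\ge2).\tag{1}$$

Set $n_j=\binom{N_j}{r_j}$. If the star is replaced by $c_j$, the word $v_j$ has at most $n_j$ possible values. The resulting function therefore has at most $n_j$ distinct rows at $S_j$. This gives the stated defects and completions.

Thus each table, considered alone, can meet its limit by giving up the star. A complete system, however, loses the location of the star at table 1. The proof shows that every later table must give up a further letter.

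In this example distinct rows are very close to one another. When they are well separated, errors do not accumulate in this way.

*Theorem 3:* In the setting of Theorem 1(c), let every table have at most $d$ child tables, and let $0<\sigma\le1$. Suppose that, for each $j$, any two distinct rows of $M(g_j,S_j)$ differ on columns of total probability at least $\sigma$. If $u<\sigma^2/8$, then some instantiation contradicts $f$ with probability at most $5(d+1)u/\sigma$.

This bound involves neither $m$ nor the alphabet sizes. It can also be applied to a fully specified $f$ with separated approximants $g_j$. One takes $U$ to be the set where at least one $g_j$ is wrong and adds $u$ to the error. An input which spoils many matrices is then counted only once.

## IV. A Learning Technique with a Guarantee

The matrices are usually too large to construct, but the synthesis needs only a way to evaluate each labeling. This suggests the following method, with a sample size $q$.

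1) For each $j$, independently sample $q$ candidate rows, $q$ test rows, and $q$ columns of $M(f,S_j)$.

2) Using the sampled columns, choose at most $n_j$ candidates as centers for the test rows. Let $\phi_j$ label any row by its nearest center on those columns.

3) Draw $q$ fresh assignments of $S_j$. Use the first with label $a$ as $\rho_j(a)$, or an arbitrary assignment if there is none. Fill the nontop tables as in Section II.

4) Run $q$ fresh examples through these tables. Give each top entry the most frequent target value reaching it, or the mean value for squared loss. Entries which are not reached receive an arbitrary admissible value.

Step 2) uses a published result [12], [13]. Given finite sets of candidates and test points in a metric space, an integer $k$, and $p\in\{1,2\}$, a polynomial-time algorithm chooses at most $k$ candidates for which the sum of the $p$th powers of the nearest-center distances is at most $\alpha$ times the minimum. Here $\alpha$ is an absolute constant.

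*Theorem 4:* Let $f$ take values in a finite set with 0–1 loss, or in $[0,1]$ with squared loss. Suppose that the product distribution $\mu$ can be sampled and that $f$ can be evaluated at chosen inputs. Let $s$ be the total number of table entries, and let $0<\eta<1$. For a suitable $q$, the method runs in time polynomial in $n$, $s$, and $1/\eta$. It returns an instantiation of the given sized schema with expected error at most

$$8\alpha\sum_j\varepsilon_j+\eta\;\le\;8\alpha m\Delta+\eta .$$

No assumption is made about how close $f$ is to a representable function. By comparison, the query learner of Gopalan, Klivans, and Meka [14] treats chains and assumes a form of approximation stronger than small average error. For the related problem of learning tree tensor network states, Cedillo Vayson de Pradenne and Cotler [15] approach the optimum itself, in polynomial time when the dimensions and accuracy are fixed. Theorem 4 loses a factor $O(m)$ but is polynomial in the alphabet sizes and the inverse accuracy as well.

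## V. Conclusion

For independent inputs, the matrices of [2] govern approximation as well as exact representation. Their clustering costs determine the least error of a system within a factor $2m-1$ for metric loss and $4m-3$ for squared loss, and neither factor can be improved in general. We do not know whether bounded alphabets can replace the separation hypothesis in Theorem 3.

## Appendix

*Proof of Theorem 1:* A function computed by an instantiation depends on $S_j$ only through the output of table $j$. It has at most $n_j$ distinct rows there, so $\varepsilon_j\le\Delta$.

For the upper bounds, fix labelings and perform the synthesis. We apply $\phi_j$ to a full input by restricting that input to $S_j$. Draw $X_0$ from $\mu$, independently of the representatives. Obtain $X_j$ from $X_{j-1}$ by replacing its $S_j$ part with $\rho_j(\phi_j(X_{j-1}))$.

On input $X_0$, table $j$ outputs $\phi_j(X_{j-1})$. To see this by induction, let $i$ be a child of $j$. Step $i$ puts the representative of that child's output on $S_i$. Every table numbered strictly between $i$ and $j$ has a base set disjoint from $S_i$, so the representative is still present in $X_{j-1}$. The inputs read directly by table $j$ have not been changed. Hence the assignment assembled at table $j$ is the $S_j$ part of $X_{j-1}$. By the same reasoning, the top outputs $h(X_m)$.

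The error averaged over the representatives is therefore

$$\mathbb E\,\ell(f(X_0),h(X_m)),\tag{2}$$

and some choice of representatives does at least this well.

Define a *$j$-cell* by fixing the label $\phi_j$ and all inputs outside $S_j$. The representatives of table $j$ are independent of $X_0,\dots,X_{j-1}$, and $\mu$ is a product distribution. Given $X_0,\dots,X_{j-1}$, the point $X_j$ thus has distribution $\mu$ conditioned on the $j$-cell of $X_{j-1}$. It follows that the $X_j$ form a Markov chain and that each has distribution $\mu$.

(a) Choose any $g_j$ with at most $n_j$ distinct rows at $S_j$, and a labeling $\phi_j$ which determines its row. Take $h=g_m$. Since $g_j(X_{j-1})=g_j(X_j)$, the triangle inequality gives

$$\ell(f(X_0),g_m(X_m))\le\sum_{j=1}^{m}\ell(f(X_{j-1}),g_j(X_{j-1}))+\sum_{j=1}^{m-1}\ell(g_j(X_j),f(X_j)).$$

Each term with index $j$ has expectation $\operatorname{err}(f,g_j)$. Taking infima proves (a).

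(b) Work in $L^2(\mu;Y)$. Let $P_j$ be the orthogonal projection which averages over $j$-cells, and put $Q_j=I-P_j$. Then $\operatorname{cost}(\phi_j)=\|Q_jf\|^2$. There are finitely many labelings, so we may choose one with cost $\varepsilon_j$.

Put $f_0=f$ and $f_j=P_jf_{j-1}$, and take $h=f_m$. The transition operator at step $j$ is $P_j$, which is self-adjoint. Hence

$$\mathbb E\,[f(X_0)\cdot f_m(X_m)]=\langle f,P_1\cdots P_mf_m\rangle=\|f_m\|^2 .$$

Thus (2) equals

$$\|f\|^2-\|f_m\|^2=\sum_{j=1}^m\|Q_jf_{j-1}\|^2 .\tag{3}$$

What remains is the quantum union bound [10] in the form of [11], whose proof we include. Put $D_j=f-f_j$. Then $D_0=0$ and $D_j=Q_jf+P_jD_{j-1}$. The two summands are orthogonal, so $\|D_m\|^2\ge\varepsilon_m$ and

$$\|D_j\|^2=\varepsilon_j+\|D_{j-1}\|^2-\|Q_jD_{j-1}\|^2 .$$

Summing over $j$ gives

$$\sum_j\|Q_jD_{j-1}\|^2\le\sum_j\varepsilon_j-\varepsilon_m .$$

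The first term of (3) is $\varepsilon_1$. Since $Q_jf_{j-1}=Q_jf-Q_jD_{j-1}$, each later term is at most $2\varepsilon_j+2\|Q_jD_{j-1}\|^2$. The total is at most $4\sum_j\varepsilon_j-\varepsilon_1-2\varepsilon_m$.

(c) Let $\phi_j$ label the distinct rows of $g_j$, and take $h=g_m$. If $X_0,\dots,X_{m-1}$ all avoid $U$, then

$$f(X_0)=g_1(X_0)=g_1(X_1)=g_2(X_1)=\dots=g_m(X_m).$$

A contradiction at a specified input therefore requires one of $X_1,\dots,X_{m-1}$ to lie in $U$. This has probability at most $(m-1)u$. ∎

*Proof of Theorem 2:* Only the lower bounds remain. Fix $0<\theta<1/4$, and consider an instantiation with real outputs and at most $\lambda n_j$ symbols at table $j$.

Given $\omega=(\iota_1,\dots,\iota_m,b)$, let $p(y)$ be the output at position $y$. Say that $y$ has *generation* $j$ if its letter was introduced in $v_j$. The star has generation 0, and the target at a position of generation $j\ge1$ is $c_j$. Put

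$$L=\mathbb E_\omega\sum_{y\text{ not the star}}(p(y)-v_m[y])^2 .$$

For binary outputs, the sum counts mistakes. In all three cases, then, the positions other than the star contribute $uL$ to the error. If $L>m$, all the claims hold, so assume $L\le m$.

Call $y$ *$j$-marked* if $|p(y)-c_j|>\theta$. Let $Z_j$ count the $j$-marked positions of generation less than $j$. We claim that

$$\mathbb E Z_j\le r_j+\theta\tag{4}$$

once $N_j$ is large enough in terms of $N_0,\dots,N_{j-1},m,\lambda$, and $\theta$.

The later injections identify $[N_j]$ with the positions of generation at most $j$. Under this identification, the positions of generation less than $j$ form the image of $\iota_j$. Let $W\subseteq[N_j]$ be the set of $j$-marked positions, and put

$$B=N_{j-1}+2mN_{j-1}/\theta^3 .$$

If $|W|>B$, the positions of generation $j$ have total loss greater than $2mN_{j-1}/\theta$. By Markov's inequality, this has probability at most $\theta/(2N_{j-1})$.

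Now fix all of $\omega$ except $\iota_j$. The output of table $j$ determines $W$, so $W$ belongs to a fixed family of at most $\lambda n_j\le\lambda N_j^{r_j}$ sets. The probability that $\iota_j$ sends more than $r_j$ points into a given set of size at most $B$ is at most $2^{N_{j-1}}(B/N_j)^{r_j+1}$. Therefore

$$\Pr[\,|W|\le B,\ Z_j>r_j\,]\le\lambda\,2^{N_{j-1}}B^{r_j+1}/N_j .$$

Neither $B$ nor $r_j$ depends on $N_j$. Choose $N_j$ so that the right side is at most $\theta/(2N_{j-1})$. Since $Z_j\le N_{j-1}$ always, (4) follows.

Let $j\ge2$. By (1) and (4), the expected number of positions of generation less than $j$ which are not $j$-marked is at least

$$N_{j-1}-r_j-\theta=r_{j-1}+1-\theta .$$

Each such position has $|p(y)-c_{j-1}|\ge1-\theta$ and so is $(j-1)$-marked. At most $Z_{j-1}$ of them have generation less than $j-1$. By (4) again, the expected number with generation exactly $j-1$ is at least $1-2\theta$. Each of these has loss at least $(1-\theta)^2$. Different generations are disjoint, so

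$$L\ge(m-1)(1-2\theta)(1-\theta)^2 .$$

Finally, (4) for $j=1$ says that the output at the star is within $\theta$ of 1 with probability at least $1-\theta$. Its expected loss is at least $1/2-\theta$ in (a), and at least $(1-\theta)(1/2-\theta)^2$ in (b).

As $\theta\to0$, the three lower bounds divided by $u$ tend to $m-1/2$, $m-3/4$, and $m-1$. A sufficiently small $\theta$ completes the proof. ∎

*Proof of Theorem 3:* Let $\phi_j$ label the distinct rows of $g_j$. Call an assignment $\xi$ of $S_j$ *heavy* if $\Pr[U\mid\xi]\ge\sigma/2$. Call it *clean* if neither it nor its restriction to the base set of any table below $j$ is heavy. Let $A_j$ be the event that $x$ is heavy at $j$ and clean at every child of $j$, and put $\Lambda=\sum_j\Pr[A_j]$.

We first bound $\Lambda$. Two of the events $A_j$ are disjoint if one table lies below the other, and independent otherwise. Retain each table independently with probability $t$, and let $N$ count the retained tables for which $A_j$ occurs. Since $N\le1+\binom N2$,

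$$\frac{\sigma}{2}\,t\Lambda\le\mathbb E[1_UN]\le u+\frac{t^2\Lambda^2}{2}.$$

If $\Lambda\ge\sigma/2$, choosing $t\Lambda=\sigma/2$ gives $u\ge\sigma^2/8$, contrary to hypothesis. Hence $\Lambda<\sigma/2$, and $t=1$ gives $\Lambda\le4u/\sigma$.

Perform the synthesis with $h=g_m$, but condition each representative on being clean as well. If a label has no clean assignment, choose its representative arbitrarily.

Consider a table with $e\le d$ children. Put $H_0=x$, and form $H_1,\dots,H_e$ by replacing, one child $i$ at a time, the $S_i$ part of $x$ with $\rho_i(\phi_i(x))$. Conditioned on $x$ being clean at every child, each $H_l$ has the same distribution as $x$.

Say that nontop table $j$ *fails* if $x$ is clean at its children and one of $H_0,\dots,H_e$ is heavy at $j$. This has probability at most $(d+1)\Pr[A_j]$. Say that the top fails if $x$ is clean at its children and one of $H_1,\dots,H_e$ lies in $U$. This has probability at most $du$. The probability of any failure is at most

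$$(d+1)\Lambda+du\le5(d+1)u/\sigma .$$

Suppose nothing fails. We show by induction that $x$ is clean at $j$ and that table $j$ outputs $\phi_j(x)$. Assume this for the children. Then no $H_l$ is heavy at $j$, and in particular $x$ is clean there.

The points $H_{l-1}$ and $H_l$ differ only within the base set of one child $i$, where they have the same label. Their rows in $M(g_i,S_j)$ are therefore equal. Since $g_i=g_j$ outside $U$ and neither point is heavy, their rows in $M(g_j,S_j)$ differ on columns of probability less than $\sigma$. By separation, those rows are equal. Table $j$ thus outputs $\phi_j(H_e)=\phi_j(x)$.

At the top, if $x\notin U$, every $H_l$ avoids $U$. Consecutive points have the same value under the relevant $g_i$, and hence under $f$. The output is $g_m(H_e)=f(x)$. Fixing the best choice of representatives proves the theorem. ∎

*Proof of Theorem 4:* Fix $j$ and put $k=n_j$, so that $k\le s$. For two rows, let $\operatorname{dist}(\xi,\xi')\in[0,1]$ be their expected loss over a random column. For a set $\Gamma$ of centers, put

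$$J(\Gamma)=\mathbb E_\xi\min_{\gamma\in\Gamma}\operatorname{dist}(\xi,\gamma).$$

Take an optimal labeling and select the first candidate in each of its classes. A random member of a class, used as its center, has expected cost at most twice that of the best center. This follows from the triangle inequality for 0–1 loss and from the variance identity for squared loss. A class of probability $p$ contains no candidate with probability $(1-p)^q$, and $p(1-p)^q\le1/q$. Hence the best set $\Gamma^*$ of at most $k$ candidates satisfies

$$\mathbb E J(\Gamma^*)\le2\varepsilon_j+k/q .$$

Put $\tau=\sqrt{s\ln(2q)/q}$. Hoeffding's bound for a maximum of sample means shows that each of the following has expectation at most $\tau$:

- for a row independent of the sampled columns, the largest error in its estimated distance to a candidate;
- the largest difference between $J(\Gamma)$ and its average over the test rows, taken over the at most $q^k$ choices of $\Gamma$.

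The estimated distance is a Hamming distance or a squared Euclidean distance, up to scaling, so the result quoted in Section IV applies. The chosen set has expected $J$ at most $\alpha\,\mathbb EJ(\Gamma^*)+2(\alpha+1)\tau$. Assigning rows by estimated distance adds at most $2\tau$. Thus

$$\mathbb E\operatorname{cost}(\phi_j)\le2\alpha\varepsilon_j+O(\tau+s/q).\tag{5}$$

Now fix the labelings, and imagine continuing each sample in Step 3) until every label in use has appeared. The first occurrences are independent representatives with exactly the distributions required in Section II. By the proof of Theorem 1, this ideal system has expected error at most $4\sum_j\operatorname{cost}(\phi_j)$. For squared loss its outputs lie in $[0,1]$, so all losses are at most 1.

In the ideal system, the output of table $j$ on a random input is distributed as $\phi_j(x)$ and is independent of that table's own sample. The probability that this label is missing from the first $q$ draws is at most $n_j/q$. The actual and ideal systems therefore reach the same top entry except with probability at most $ms/q$.

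It remains to compare Step 4) with the best top table for the actual lower tables. Consider an entry reached with probability $p$.

For 0–1 loss, its excess error is at most twice the largest deviation of an empirical joint frequency of that entry and a target value. The variances of these frequencies sum to at most $p/q$. The expected excess is thus at most $2\sqrt{p/q}$, and at most $2\sqrt{s/q}$ over all entries.

For squared loss, let $N$ be the number of examples reaching the entry. Its expected excess is at most $p\,\mathbb E[2/(N+1)]\le2/q$, which sums to at most $2s/q$.

Together with (5), these estimates bound the expected error by

$$8\alpha\sum_j\varepsilon_j+O\big(m\tau+ms/q\big).$$

Since $m\le s$, some $q$ polynomial in $s/\eta$ makes the last term at most $\eta$. Evaluating a labeling takes $q$ queries and polynomial time, and the method makes at most $s+mq$ such evaluations. ∎

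## References

[1] A. L. Samuel, "Some studies in machine learning using the game of checkers II. Recent progress," *IBM J. Res. Develop.*, vol. 11, pp. 601–617, 1967.

[2] A. W. Biermann, J. R. C. Fairfield, and T. R. Beres, "Signature table systems and learning," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-12, 1982.

[3] R. L. Ashenhurst, "The decomposition of switching functions," *Ann. Comput. Lab. Harvard Univ.*, vol. 29, pp. 74–116, 1959.

[4] F. Capelli, Y. Choi, S. Mengel, M. Muñoz, and G. Van den Broeck, "A canonical generalization of OBDD," arXiv:2604.05537, 2026.

[5] K. Puolamäki, S. Hanhijärvi, and G. C. Garriga, "An approximation ratio for biclustering," arXiv:0712.2682, 2008.

[6] A. Anagnostopoulos, A. Dasgupta, and R. Kumar, "A constant-factor approximation algorithm for co-clustering," *Theory of Computing*, vol. 8, pp. 597–622, 2012.

[7] S. Jegelka, S. Sra, and A. Banerjee, "Approximation algorithms for tensor clustering," in *Proc. Algorithmic Learning Theory*, 2009.

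[8] D. P. Woodruff and G. Yang, "Separating $k$-player from $t$-player one-way communication, with applications to data streams," in *Proc. ICALP*, 2019.

[9] L. Grasedyck, "Hierarchical singular value decomposition of tensors," *SIAM J. Matrix Anal. Appl.*, vol. 31, pp. 2029–2054, 2010.

[10] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 052331, 2015.

[11] S. Khabbazi Oskouei, S. Mancini, and M. M. Wilde, "Union bound for quantum information processing," *Proc. Roy. Soc. A*, vol. 475, 20180612, 2019.

[12] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, vol. 48, pp. 274–296, 2001.

[13] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location," arXiv:0809.2554, 2008.

[14] P. Gopalan, A. Klivans, and R. Meka, "Polynomial-time approximation schemes for knapsack and related counting problems using branching programs," arXiv:1008.3187, 2010.

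[15] C. Cedillo Vayson de Pradenne and J. Cotler, "Proper agnostic learning of matrix product states and tree tensor networks," arXiv:2609.30148, 2026.
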